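\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\win}{\mathcal{W}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\Apre}{\mathsf{Apre}}
\newcommand{\AFpre}{\mathsf{AFpre}}
\newcommand{\Exit}{\mathsf{Exit}}
\newcommand{\cnt}{\mathsf{count}}
\newcommand{\mass}{\mathsf{mass}}
\newcommand{\fS}{\mathsf{S}}
\newcommand{\fH}{\mathsf{H}}
\newcommand{\fP}{\mathsf{P}}
\newcommand{\fC}{\mathsf{C}}
\newcommand{\Unsafe}{\Lambda_{\mathrm{unsafe}}}
\newcommand{\Live}{\Lambda_{\mathrm{live}}}
\newcommand{\Colive}{\Lambda_{\mathrm{colive}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{A Counting Proof of Soundness for Concurrent B\"uchi and Co-B\"uchi Strategy Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof of Soundness for Concurrent Strategy Templates}
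\institute{}
\maketitle

\begin{abstract}
A strategy template describes a family of strategies in a graph game by local constraints on actions. Anand et al.\ recently constructed such templates for finite concurrent games with B\"uchi and co-B\"uchi objectives. Their main result is soundness: every strategy that follows the template, whatever memory and randomization it uses, wins almost surely from the whole almost-sure winning region. We give one short proof for both objectives. Its only probabilistic step is an equality of two expectations, and the rest is an inspection of a single play. As in the original proof, the fixed-point formulas of de Alfaro and Henzinger identify the winning region. No other result about games is used. Separately, we show that the accompanying completeness claim holds for B\"uchi objectives but fails for co-B\"uchi objectives, already on three states.

\keywords{Concurrent Games \and Strategy Templates \and Almost-Sure Winning.}
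\end{abstract}

\section{Introduction}

In controller synthesis, a system and its environment are commonly modeled as two players moving through a finite graph, and a correct controller is a winning strategy. A single strategy leaves no room for later changes. \emph{Permissive strategy templates}~\cite{ANS23} therefore record only which moves are forbidden, which must recur, and which must eventually stop. They were developed for turn-based games and have been extended to turn-based stochastic games, with almost-sure~\cite{PPH24} and quantitative~\cite{BCCKS26} guarantees.

In \emph{concurrent} games the players move at the same time, and winning may require randomization~\cite{AHK98,AH00}. Anand, Baier, Chau, Kl\"uppelholz, Mirzaei, Nayak and Schmuck~\cite{ConSTel} carried templates over to this setting. They express ``must recur'' by a divergent series of action probabilities and ``must stop'' by a convergent one. Their main result~\cite[Thms.~2 and~3]{ConSTel} states that the templates they compute for finite B\"uchi and co-B\"uchi games contain only almost-surely winning strategies. This does not follow from the existence of a winning strategy: a strategy in the template may depend on the entire history and may let its probability of progress tend to zero.

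The only earlier proof we know of is in~\cite[App.~B]{ConSTel}. For B\"uchi objectives it proceeds by induction over the layers of a fixed-point computation. In each layer it selects a state, extracts a divergent series for each opponent action, and applies the convergence criterion for infinite products. For co-B\"uchi objectives it adds the Borel--Cantelli lemma and a further argument by contradiction. Both probabilistic tools are applied to probabilities that depend on the history, and the justification for this is left implicit.

\head{Contribution.}
We reprove the result with the same hypotheses and conclusion, and we determine which of the computed templates are guaranteed to be non-empty.

(i) \emph{Soundness.} We compare the number of times that a set of transitions is taken with the sum of the probabilities of taking it. If both sums are cut off when a chosen one exceeds a constant, they have the same finite expectation (Lemma~\ref{lem:count}). This one computation replaces both the infinite products and the appeal to Borel--Cantelli, and it handles history dependence directly. It then suffices to look at the lowest layer that a play visits infinitely often. There is no induction over layers and no selection of a state, and the co-B\"uchi case costs one more inequality. The argument works for any increasing chain of state sets (Theorem~\ref{thm:chain}), and the result of~\cite{ConSTel} is a special case (Theorem~\ref{thm:main}).

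(ii) \emph{Completeness.} It is also claimed in~\cite[Thm.~5, Cor.~1]{ConSTel} that the computed templates are conflict-free, and hence contain a strategy. We confirm this for B\"uchi objectives and refute it for co-B\"uchi objectives (Section~\ref{sec:conflict}). Part~(i) does not depend on this.

Lemma~\ref{lem:count} is not a new statement. It is L\'evy's conditional Borel--Cantelli lemma~\cite{Levy37}, written for games. Direct proofs were given by Freedman~\cite{Freedman73} and Chen~\cite{Chen78}, and cutting off a sum is a standard stopping device (see, e.g.,~\cite[Ch.~12]{Williams91}). We prove the lemma in full. Krishna, Mallik and Suman~\cite{KMS26} have used L\'evy's lemma for adaptive strategies in GR(1) games. Taking the lowest recurring layer is the usual ranking argument from turn-based games, and probability has been traded for fairness in concurrent games before~\cite{JKH02}. What we add is the observation that these few lines suffice for the templates of~\cite{ConSTel}.

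\section{Preliminaries}

We use the game model of~\cite{AH00} and the templates of~\cite{ConSTel}.

\head{Games and Strategies.}
A \emph{concurrent game graph} $G=(V,\Gamma_1,\Gamma_2,\delta)$ has a finite state set $V$. At $v\in V$, Player~$j$ has a finite non-empty action set $\Gamma_j(v)$, and actions $a\in\Gamma_1(v)$, $b\in\Gamma_2(v)$ lead to the state $\delta(v,a,b)$. A \emph{strategy} $\pi_j$ maps each history $\rho_{\le n}=\rho_0\dots\rho_n\in V^+$ to a distribution on $\Gamma_j(\rho_n)$. A sequence $\rho\in V^\omega$ is a \emph{$\pi_1$-play} if each $\rho_{n+1}$ equals $\delta(\rho_n,a,b)$ for some $a$ with $\pi_1(\rho_{\le n})(a)>0$ and some $b\in\Gamma_2(\rho_n)$. An initial state and two strategies define a random play: in round $n$, the actions are drawn independently from $\pi_1(\rho_{\le n})$ and $\pi_2(\rho_{\le n})$. The outcome is almost surely a $\pi_1$-play.

\head{Almost-Sure Winning.}
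For $I\subseteq V$, the \emph{safety} objective $\Box I$ asks that the play always be in $I$, the \emph{B\"uchi} objective $\Box\Diamond I$ that it be in $I$ infinitely often, and the \emph{co-B\"uchi} objective $\Diamond\Box I$ that it be in $I$ from some round on. A strategy $\pi_1$ is \emph{winning} for an objective $\Phi$ from $v$ if, against every $\pi_2$, the play from $v$ satisfies $\Phi$ with probability~$1$. The states that admit such a strategy form the \emph{winning region} $\win(\Phi)$.

\head{Winning Regions.}
For a state $v$ and distributions $d$ on $\Gamma_1(v)$ and $e$ on $\Gamma_2(v)$, let $p(X)$ be the probability that the next state is in $X$. The state $v$ belongs to one of the following sets if there are $d$ and $\beta>0$ such that the corresponding condition holds for all $e$:
\begin{align*}
\pre(Z)&:\quad p(Z)=1,\\
\Apre(Z,X)&:\quad p(Z)=1\text{ and }p(X)>0,\\
\AFpre(Z,Y,X)&:\quad p(Z)=1\text{ and }p(X)\ge\beta\,p(V\setminus Y).
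\end{align*}
These operators are monotone in each argument. With $\mu$ and $\nu$ denoting least and greatest fixed points, put
\begin{align*}
F_{\Box\Diamond I}(Z,X)&=\bigl(I\cap\pre(Z)\bigr)\cup\bigl(\Apre(Z,X)\setminus I\bigr),\\
F_{\Diamond\Box I}(Z,X)&=\nu Y.\Bigl(\bigl(I\cap\AFpre(Z,Y,X)\bigr)\cup\bigl(\Apre(Z,X)\setminus I\bigr)\Bigr).
\end{align*}
De Alfaro and Henzinger~\cite{AH00} proved that, for $\Phi\in\{\Box\Diamond I,\Diamond\Box I\}$,
\begin{equation}\label{eq:AH}
\win(\Box I)=\nu Y.\bigl(I\cap\pre(Y)\bigr)
\qquad\text{and}\qquad
\win(\Phi)=\nu Z.\,\mu X.\,F_\Phi(Z,X).
\end{equation}
The algorithms of~\cite{ConSTel} are built on these formulas. We use them only to identify the sets that the algorithms compute.

\head{Strategy Templates.}
A \emph{template} is a set of Player~1 strategies, which are said to \emph{follow} it. It is \emph{winning} for $\Phi$ from $v$ if all its members are. Suppose that each state $v$ carries sets $\fS(v),\fC(v)\subseteq\Gamma_1(v)$ and a non-empty family $\fH(v)$ of subsets of $\Gamma_1(v)$, and let $\fP$ be a family of subsets of $V$, called \emph{groups}. Throughout, we abbreviate $d_n=\pi_1(\rho_{\le n})$. The templates $\Unsafe(\fS)$, $\Live(\fH,\fP)$ and $\Colive(\fC)$ consist of the strategies $\pi_1$ for which every $\pi_1$-play $\rho$ satisfies, respectively,
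\begin{align}
&d_n(\fS(\rho_n))=0&&\text{for all }n,\label{eq:unsafe}\\
&\sum_{n:\,\rho_n\in U}\ \min_{\gamma\in\fH(\rho_n)}d_n(\gamma)=\infty&&\text{for all }U\in\fP\text{ visited infinitely often},\label{eq:live}\\
&\sum_{n}d_n(\fC(\rho_n))<\infty.\label{eq:colive}
\end{align}
In~\cite{ConSTel}, condition~\eqref{eq:colive} is imposed separately on the visits to each state that occurs infinitely often. The two forms agree because $V$ is finite.

\section{Overview and Problem Statement}\label{sec:overview}

Conditions~\eqref{eq:live} and~\eqref{eq:colive} concern the probabilities assigned along a play, whereas the objectives concern the states that it visits. The problem is to pass from the former to the latter. A small game shows how.

\head{A Guessing Game.}
There are three states $u,z,t$. At $u$ each player picks a bit. Equal bits lead to $t$ and different bits lead to $z$. At the other two states each player has a single action: $z$ leads back to $u$, and $t$ is absorbing. Player~1 wants to reach $t$. Take the group $\{u\}$ with $\fH(u)=\{\{0\},\{1\}\}$. On a play that avoids $t$, condition~\eqref{eq:live} says that the numbers $\min\{d_n(0),d_n(1)\}$ at the visits to $u$ have an infinite sum. The position of the minimum matters. Alternating between the two bits gives each bit an infinite total probability, and yet it loses.

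\head{Counting.}
Let $y_n$ be the probability, given the history, of moving from $u$ to $t$ in round $n$. The expectation of $\sum_n y_n$ is the expected number of such moves, which is at most $1$. So $\sum_n y_n$ is almost surely finite. But $y_n\ge\min\{d_n(0),d_n(1)\}$ at each visit to $u$, whatever Player~2 does. For a strategy satisfying~\eqref{eq:live}, the sum is therefore infinite on every play that avoids $t$, and such plays have probability~$0$.

In a general game a move can occur many times, so we cut off the count at a constant. Co-liveness is handled by the same argument with the two sums exchanged.

\section{Soundness of Strategy Templates}\label{sec:sound}

We state the counting argument in general (Section~\ref{sec:count}), apply it to an arbitrary chain (Section~\ref{sec:chain}), and specialize to the algorithms of~\cite{ConSTel} (Section~\ref{sec:main}). The complete proofs are in Appendix~\ref{app:sound}.

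\subsection{Counting Transitions}\label{sec:count}

Fix an initial state, strategies $\pi_1,\pi_2$, and a set $E\subseteq V\times V$. Along a play $\rho$, let $x_n$ be $1$ if $(\rho_n,\rho_{n+1})\in E$ and $0$ otherwise. Let
\begin{equation}\label{eq:y}
y_n=\sum_{a,b:\ (\rho_n,\delta(\rho_n,a,b))\in E}d_n(a)\,\pi_2(\rho_{\le n})(b)
\end{equation}
be the probability that $x_n=1$, given $\rho_{\le n}$. Write $\cnt(E)=\sum_n x_n$ and $\mass(E)=\sum_n y_n$.

\begin{restatable}[L\'evy]{lemma}{restatecount}\label{lem:count}
Almost surely, $\cnt(E)$ and $\mass(E)$ are both finite or both infinite.
\end{restatable}

\subsection{Templates from Chains}\label{sec:chain}

\head{Template Formalization.}
For $X\subseteq V$, the actions that risk leaving $X$ are
\[
\Exit_X(v)=\{a\in\Gamma_1(v)\mid v\in X\text{ and }\delta(v,a,b)\notin X\text{ for some }b\in\Gamma_2(v)\}.
\]
A chain $X_1\subseteq\dots\subseteq X_k\subseteq V$ and a function $\fS$ \emph{induce} the following pair $(\fH,\fP)$. The groups are the layers $X_i\setminus X_{i-1}$ for $2\le i\le k$. For $v$ in such a layer, $\fH(v)=\{\fH^b(v)\mid b\in\Gamma_2(v)\}$, where
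\begin{equation}\label{eq:H}
\fH^b(v)=\{a\in\Gamma_1(v)\setminus\fS(v)\mid\delta(v,a,b)\in X_{i-1}\}.
\end{equation}
At all other states, $\fH(v)=\{\Gamma_1(v)\setminus\fS(v)\}$.

\head{Soundness.}
If a group $X_i\setminus X_{i-1}$ recurs, condition~\eqref{eq:live} gives infinite mass to the moves into $X_{i-1}$. For $\fC=\Exit_{X_1}$, condition~\eqref{eq:colive} gives finite mass to the moves out of $X_1$. Lemma~\ref{lem:count} turns these two observations into the following theorem.

\begin{restatable}{theorem}{restatechain}\label{thm:chain}
Let $X_1\subseteq\dots\subseteq X_k$ be any sets of states of a finite concurrent game graph. Put $\fS=\Exit_{X_k}$ and $\fC=\Exit_{X_1}$, and let $(\fH,\fP)$ be the induced pair. From every state of $X_k$,
\begin{enumerate}
\item[(a)] $\Unsafe(\fS)\cap\Live(\fH,\fP)$ is winning for $\Box\Diamond X_1$;
\item[(b)] $\Unsafe(\fS)\cap\Live(\fH,\fP)\cap\Colive(\fC)$ is winning for $\Diamond\Box X_1$.
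\end{enumerate}
\end{restatable}

\subsection{B\"uchi and Co-B\"uchi Templates}\label{sec:main}

\head{Template Computation.}
Let $\Phi$ be $\Box\Diamond I$ or $\Diamond\Box I$, and let $W=\win(\Phi)$. The constructions of~\cite[Sect.~4.3 and Alg.~1]{ConSTel} start from
\[
X_1=I\cap\pre(W)\ \text{ (B\"uchi)}\qquad\text{or}\qquad X_1=\win(\Box I)\ \text{ (co-B\"uchi)}
\]
and compute $X_{i+1}=F_\Phi(W,X_i)$ until $X_{k+1}=X_k$. They return $\fS=\Exit_{\win(\Box W)}$ and the induced pair $(\fH,\fP)$.\footnote{The text of~\cite[Sect.~4.3]{ConSTel} lists $X_1$ as one more group, while the pseudocode does not. An extra group can only shrink the template, so Theorem~\ref{thm:main} covers both readings. Proposition~\ref{prop:buchi} refers to the version without this group.} In the co-B\"uchi case they also return $\fC=\Exit_{\win(\Box X_1)}$.

\head{Soundness.}
The sets $X_i$ form a chain that starts inside $I$ and ends at $W$. Theorem~\ref{thm:chain} thus yields Theorems~2 and~3 of~\cite{ConSTel}.

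\begin{restatable}[Anand et al.]{theorem}{restatemain}\label{thm:main}
Let $G$ be a finite concurrent game graph and $I\subseteq V$. With the data computed above for the respective objective,
\begin{enumerate}
\item[(a)] $\Unsafe(\fS)\cap\Live(\fH,\fP)$ is winning for $\Box\Diamond I$ from every state of $\win(\Box\Diamond I)$;
\item[(b)] $\Unsafe(\fS)\cap\Live(\fH,\fP)\cap\Colive(\fC)$ is winning for $\Diamond\Box I$ from every state of $\win(\Diamond\Box I)$.
\end{enumerate}
\end{restatable}

\begin{remark}
Safety objectives~\cite[Thm.~1]{ConSTel} need no counting. Let $X=\win(\Box I)\subseteq I$. By definition, a strategy in $\Unsafe(\Exit_X)$ keeps every play from $X$ inside $X$, so it is winning. Conversely, suppose that $\pi_1$ violates~\eqref{eq:unsafe} for $\fS=\Exit_X$ on a $\pi_1$-play from $v\in X$. By randomizing uniformly, Player~2 reaches a history ending outside $X$ with positive probability, and from there he can defeat the remainder of $\pi_1$ with positive probability. So the template is maximally permissive on plays that start in $X$.
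\end{remark}

\section{Conflict-freeness and Completeness}\label{sec:conflict}

Soundness does not say that a template has any members. Following~\cite{ConSTel}, call $\Unsafe(\fS)\cap\Live(\fH,\fP)\cap\Colive(\fC)$ \emph{conflict-free} if, at every state $v$, the set
\[
A(v)=\Gamma_1(v)\setminus(\fS(v)\cup\fC(v))
\]
is non-empty and meets every member of $\fH(v)$. For B\"uchi templates, read $\fC(v)=\emptyset$. The strategy that always plays uniformly on $A(v)$ follows a conflict-free template, since every term in~\eqref{eq:live} is then at least $1/\max_v|\Gamma_1(v)|$.

\begin{restatable}{proposition}{restatebuchi}\label{prop:buchi}
The template of Theorem~\ref{thm:main}(a) is conflict-free, and hence contains a memoryless winning strategy.
\end{restatable}

The same is asserted for co-B\"uchi templates in~\cite[Thm.~5, Cor.~1]{ConSTel}, but it can fail when Player~2 is able to stall inside $I$. Take the guessing game of Section~\ref{sec:overview} and give Player~2 a third action $\mathsf{wait}$ at $u$, which keeps the play at $u$. We call this the \emph{waiting game}.

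\begin{restatable}{proposition}{restatecobuchi}\label{prop:cobuchi}
In the waiting game with objective $\Diamond\Box\{u,t\}$, every state is winning, but the template of Theorem~\ref{thm:main}(b) is empty. Moreover, no conflict-free template $\Unsafe(\fS)\cap\Live(\fH,\fP)\cap\Colive(\fC)$ is winning from $u$.
\end{restatable}

Thus no other choice of $\fS$, $\fH$, $\fP$ and $\fC$ makes the co-B\"uchi template both sound and conflict-free on all games. Both propositions are proved in Appendix~\ref{app:conflict}.

\begin{thebibliography}{99}
\bibitem{Freedman73}
Freedman, D.: Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Ann. Probab. \textbf{1}(6), 910--925 (1973)
\end{thebibliography}

\appendix

\section{Formal Proofs of Soundness}\label{app:sound}

\restatecount*
\begin{proof}[of Lemma~\ref{lem:count}]
Let $(f,g)$ be either $(x,y)$ or $(y,x)$, and let $c\in\mathbb{N}$. Put $w_n=1$ if $f_0+\dots+f_{n-1}\le c$, and $w_n=0$ otherwise. Since $0\le f_n\le1$, we have $\sum_n w_nf_n\le c+1$. Since $w_n$ depends only on $\rho_{\le n}$, summing over these histories gives $\Ex[w_nx_n]=\Ex[w_ny_n]$. All terms are non-negative, so
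\[
\Ex\Bigl[\sum_n w_ng_n\Bigr]=\Ex\Bigl[\sum_n w_nf_n\Bigr]\le c+1 .
\]
On the event that $\sum_n f_n\le c$ and $\sum_n g_n=\infty$, every $w_n$ is $1$ and the sum on the left is infinite. This event therefore has probability $0$. Take the union over all $c$ and both choices of $(f,g)$.\qed
\end{proof}

\restatechain*
\begin{proof}[of Theorem~\ref{thm:chain}]
Fix $\pi_1$ in the template, any $\pi_2$, and an initial state in $X_k$. Almost every outcome is a $\pi_1$-play on which the conclusion of Lemma~\ref{lem:count} holds for each of the finitely many sets $E\subseteq V\times V$. We show that every such play $\rho$ satisfies the objective.

(a) By~\eqref{eq:unsafe}, $\rho$ never leaves $X_k$. So there is a least $i$ such that $\rho$ visits $X_i$ infinitely often. Suppose that $i\ge2$, and let $E=V\times X_{i-1}$. Then $\cnt(E)$ is finite and the group $U=X_i\setminus X_{i-1}$ is visited infinitely often. Whenever $\rho_n\in U$, equations~\eqref{eq:y} and~\eqref{eq:H} give
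\[
y_n\ \ge\sum_{b\in\Gamma_2(\rho_n)}\pi_2(\rho_{\le n})(b)\;d_n(\fH^b(\rho_n))\ \ge\min_{\gamma\in\fH(\rho_n)}d_n(\gamma).
\]
By~\eqref{eq:live}, $\mass(E)$ is infinite, a contradiction. Hence $i=1$.

(b) Let $E=X_1\times(V\setminus X_1)$. A move in $E$ requires an action in $\fC(\rho_n)$, so $y_n\le d_n(\fC(\rho_n))$. By~\eqref{eq:colive}, $\mass(E)$ is finite, and hence so is $\cnt(E)$. Thus $\rho$ leaves $X_1$ only finitely often. By the argument for~(a) it visits $X_1$ infinitely often, so it eventually stays there.\qed
\end{proof}

\restatemain*
\begin{proof}[of Theorem~\ref{thm:main}]
We only have to match the computed data with Theorem~\ref{thm:chain}.

First, $X_1=F_\Phi(W,\emptyset)$. For B\"uchi objectives this follows from $\Apre(W,\emptyset)=\emptyset$. For co-B\"uchi objectives we also have $\AFpre(W,Y,\emptyset)=\pre(W\cap Y)$, so $F_\Phi(W,\emptyset)=\nu Y.(I\cap\pre(W\cap Y))$. This set is contained in $\win(\Box I)$ by~\eqref{eq:AH} and monotonicity. Equality holds because $\win(\Box I)$, being a subset of $W$, is itself a fixed point. The $X_i$ are therefore the iterates of the monotone map $F_\Phi(W,\cdot)$ from $\emptyset$, and by~\eqref{eq:AH} they increase to $X_k=W$.

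Second, \eqref{eq:AH} gives $\win(\Box T)=T$ whenever $T\subseteq\pre(T)$. This applies to $T=W=F_\Phi(W,W)$, since all three operators require $p(W)=1$. In the co-B\"uchi case it also applies to $T=X_1=I\cap\pre(X_1)$. Hence $\fS=\Exit_{X_k}$ and, in that case, $\fC=\Exit_{X_1}$.

As $X_1\subseteq I$, both claims now follow from Theorem~\ref{thm:chain}.\qed
\end{proof}

\section{Proofs Concerning Completeness}\label{app:conflict}

\restatebuchi*
\begin{proof}[of Proposition~\ref{prop:buchi}]
We have seen that $\fS=\Exit_W$ and $W\subseteq\pre(W)$, so every $A(v)$ is non-empty. This settles the states outside the groups, where $\fH(v)=\{A(v)\}$. A state $v\in X_i\setminus X_{i-1}$ with $i\ge2$ lies in $\Apre(W,X_{i-1})$. The support of a witnessing distribution is contained in $A(v)$, and for each $b\in\Gamma_2(v)$ it contains an action $a$ with $\delta(v,a,b)\in X_{i-1}$. So $A(v)$ meets each $\fH^b(v)$. The uniform strategy on the sets $A(v)$ thus follows the template, and it wins by Theorem~\ref{thm:main}.\qed
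\end{proof}

\restatecobuchi*
\begin{proof}[of Proposition~\ref{prop:cobuchi}]
The iterates of $F_\Phi(V,\cdot)$ from $\emptyset$ are $\{t\}$, $\{t,u\}$ and $V$. Indeed, $u$ is not in the first, because either bit can lead to $z$. It is in the second, because the uniform distribution gives $p(\{t\})=p(\{z\})$ against every distribution of Player~2. The state $z$ enters one step after its successor $u$. By~\eqref{eq:AH}, $W=V$, and these three sets form the computed chain.

Hence $\{u\}$ is a group and $\fH^{\mathsf{wait}}(u)=\emptyset$. The sequence $u^\omega$ is a $\pi_1$-play for every $\pi_1$, and on it the sum in~\eqref{eq:live} is $0$. So the computed template is empty.

Now take any conflict-free template and fix a bit $a\in A(u)$. Let $\pi_1$ play uniformly on $A(v)$ at every state $v$, except that it plays $a$ at the even-numbered visits to $u$. This strategy never uses an action in $\fS(v)\cup\fC(v)$. A state that is visited infinitely often contributes at least $1/2$, infinitely often, to the sum~\eqref{eq:live} of each group containing it. So $\pi_1$ follows the template. Let Player~2 wait at the odd-numbered visits to $u$ and play $1-a$ at the even-numbered ones. The play from $u$ is then $(uuz)^\omega$, which violates $\Diamond\Box\{u,t\}$.\qed
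\end{proof}

\end{document}
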